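\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\def\var{\mathrm{var}}
\def\tr{\mathrm{tr}}
\def\dv{\mathrm{div}\,}
\def\one{\mathbf{1}}
\def\eps{\varepsilon}
\def\cp{\stackrel{p}{\rightarrow}}
\def\cd{\stackrel{d}{\rightarrow}}
\def\cS{\mathcal{S}}
\def\cA{\mathcal{A}}
\def\cN{\mathcal{N}}
\def\cO{\mathcal{O}}
\def\cG{\mathcal{G}}
\def\cF{\mathcal{F}}

\title{Optimality of the Inverse Norm Sign Test among All Tests for High Dimensional Location Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The inverse norm sign test is known to maximize local power within a class of weighted spatial sign tests. We determine when it is optimal among all tests. If the sample size $n$ and the dimension $p$ satisfy $n=o(p^2)$, it is asymptotically maximin for every elliptical distribution that meets an eigenvalue condition and an inverse moment condition. This holds even against competitors that know the radial distribution exactly and the scatter matrix up to a vanishing relative error. The radius need not have a density or any positive moment. The condition $n=o(p^2)$ is also necessary: when it fails, an explicit test is strictly more powerful at the uniform distribution in an ellipsoid.

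\vspace{0.2cm}\noindent{\bf Keywords}: Ellipsoid fitting; High-dimensional data; Maximin test; Spatial sign.
\end{abstract}

\section{Introduction}

Tests for a high dimensional mean are commonly built from inner products between observations, as in \citet{BS} and \citet{CQ}. To protect against heavy tails, \citet{WPL} applied this construction to spatial signs. \citet{F15} multiplied each sign by a weight $K(r)$, where $r$ is the norm of the observation. His main theorem gives a local power that increases with $[E\{K(r)/r\}]^2/E\{K^2(r)\}$, and this ratio is largest at $K(r)=1/r$. The resulting inverse norm sign test was developed in \citet{FLM} and extended to two samples by \citet{HLZF} and to sparse signals by \citet{YZF}. Recent work on spatial signs treats strong correlation \citep{ZF,ZFW}.

The optimality in \citet{F15}, restated in \citet[Proposition 2.2]{F26}, is a comparison between weighted sign tests. Bounds for general tests are available in other settings. They include the sharp theory of the Gaussian sequence model \citep{IS}, the optimality of the Rayleigh test on high dimensional spheres \citep{CPV}, and separation rates up to constants under unknown covariance \citep{BF}. For a normal scale mixture, one can reduce to the Gaussian case by revealing the mixing variables. A general elliptical distribution admits no such reduction, and there is reason to doubt that one weight can be best for all of them. In fixed dimension the optimal weight is the score of the density, and estimating the scatter matrix costs nothing asymptotically \citep{HP}. Even in high dimension, the Fisher information can exceed the information used by the inverse norm weight by an arbitrarily large factor. We know of no earlier sharp bound over all tests for general radial distributions.

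We show that this extra information cannot be used when $n=o(p^2)$ and the scatter matrix is slightly uncertain. Theorem 1 gives the power of the inverse norm sign test, without the restriction linking $n$ and $p$ that \citet{F15} imposes. Theorem 2, the main result, shows that no test has larger guaranteed power when $n=o(p^2)$. The bound holds separately at each radial distribution and near each scatter matrix. Theorem 3 constructs a better test when $n$ is at least of order $p^2$, so the dimension condition is exact. All proofs are in the appendices.

\section{Optimality among All Tests}

\subsection{High Dimensional Inverse Norm Sign Test}

We observe
\[
X_i=\theta+R_i\Sigma^{1/2}u_i,\qquad i=1,\dots,n,
\]
where the $u_i$ are uniform on the unit sphere of $\mathbb{R}^p$, the $R_i$ are copies of a positive variable $R$, and all are independent. The scatter matrix $\Sigma$ is positive definite. The problem is
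\[
H_0:\theta=0\quad\text{versus}\quad H_1:\theta\ne0 .
\]
All quantities, including the law of $R$, may depend on $n$. Limits are taken as $n\to\infty$ and $p=p_n\to\infty$. We write $\|\cdot\|$ for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order.

For a finite family of vectors $Y=(Y_i)$, put
\[
Z(Y)=\frac{\sum_{i<j}Y_i^TY_j}{\{\sum_{i<j}(Y_i^TY_j)^2\}^{1/2}} .
\]
Let $Z_n$ be its value at $Y_i=X_i/\|X_i\|^2$. This is the optimal sign statistic of \citet{F15} with a simpler studentization. The test $\varphi_n^{\rm OS}$ rejects when $Z_n>z_\alpha$, where $\Phi(-z_\alpha)=\alpha\in(0,1)$.

Fix a positive definite reference matrix $\Sigma_0$ and a tolerance $\eta_n\in[0,1/2]$, and let
\[
\cS_n=\{\Sigma:(1-\eta_n)\Sigma_0\preceq\Sigma\preceq(1+\eta_n)\Sigma_0\}.
\]
We use two conditions.
\begin{itemize}
\item[(C1)] $\tr(\Sigma_0^4)=o\{\tr^2(\Sigma_0^2)\}$, or equivalently $\|\Sigma_0\|=o(\|\Sigma_0\|_F)$.
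\item[(C2)] $E(R^{-4})<\infty$ and $E(R^{-4})=O[\{E(R^{-2})\}^2]$.
\end{itemize}
These are the eigenvalue condition of \citet{F15} and his moment condition for $K(r)=1/r$, written for the radius $R$. We do not need his further assumption $\tr(\Sigma^2)-p=o(p^2/n)$, which also appears in \citet{YZF}. The strength of a signal is measured by
\[
\Delta(\theta,\Sigma)=\frac{J_n\|\theta\|^2}{\sqrt{2\tr(\Sigma^2)}},\qquad J_n=npE(R^{-2}).
\]

\begin{thm}
Assume (C1) and (C2). For every sequence $(\theta,\Sigma)$ with $\Sigma\in\cS_n$ and $\Delta(\theta,\Sigma)=O(1)$,
\[
Z_n-\Delta(\theta,\Sigma)\cd N(0,1).
\]
\end{thm}

\subsection{High Dimensional Power Bound}

Fix the law of $R$ and constants $0<c<\bar c<\infty$. A sequence of possibly randomized tests $\varphi_n$ has \emph{asymptotic level $\alpha$} if $\limsup_n\sup_{\Sigma\in\cS_n}E_{0,\Sigma}\varphi_n\le\alpha$. Its guaranteed power is
\[
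\beta_n(\varphi_n)=\inf_{(\theta,\Sigma)\in\cA_n}E_{\theta,\Sigma}\varphi_n,\qquad
\cA_n=\{(\theta,\Sigma):\Sigma\in\cS_n,\ c\le\Delta(\theta,\Sigma)\le\bar c\}.
\]
Such a sequence is \emph{asymptotically maximin} if $\beta_n(\varphi_n')\le\beta_n(\varphi_n)+o(1)$ for every $\varphi_n'$ of asymptotic level $\alpha$. By Theorem 1, $\varphi_n^{\rm OS}$ has asymptotic level $\alpha$ and
\[
\beta_n(\varphi_n^{\rm OS})\to\Phi(-z_\alpha+c).
\]

\begin{thm}
Assume (C1), (C2), $n=o(p^2)$ and $n^{1/4}\eta_n\to\infty$. Every sequence of tests of asymptotic level $\alpha$ satisfies
\[
\limsup_{n\to\infty}\beta_n(\varphi_n)\le\Phi(-z_\alpha+c).
\]
The tests may depend on $\Sigma_0$, on the law of $R$, and even on the unobserved radii $R_1,\dots,R_n$. In particular, $\varphi_n^{\rm OS}$ is asymptotically maximin.
\end{thm}

Some uncertainty about $\Sigma$ is essential. If $\eta_n=0$ and $R^2\equiv p$, the test that rejects when $X_1^T\Sigma_0^{-1}X_1\ne p$ has size zero and power one. Theorem 2 says that a relative uncertainty of $n^{-1/4}\log n$ removes this advantage completely.

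The bound is not the one suggested by Fisher information. Suppose that $Ru$ has density proportional to $\exp(-\|x\|^s)$, with $s\ge1$. Then $R^s$ has a gamma law with shape $p/s$, and (C2) holds. The Fisher information per coordinate, $\mathcal{I}=s^2E(R^{2s-2})/p$, satisfies
\[
\frac{n\mathcal{I}}{J_n}=\frac{(p-2)(p-2+s)}{p^2}.
\]
This ratio tends to one for the normal distribution, to two for $s=p$, and to infinity when $s/p\to\infty$. In each case the attainable power is governed by $J_n$.

The idea of the proof is as follows. Write $\Omega=\Sigma^{-1}$. Given the radii, the null hypothesis imposes the $n$ linear equations $X_i^T\Omega X_i=R_i^2$ on the $p(p+1)/2$ entries of $\Omega$. When $n=o(p^2)$, a small shift of the sample can be absorbed by a small change of $\Omega$. We choose a prior on $\Omega$ that cancels the determinant in the likelihood, so that the marginal density of the sample is given by a least squares ellipsoid fit. Along translations, this density has asymptotically the curvature of a normal density, whatever the law of $R$. A differential inequality along the heat flow turns the curvature estimate into the sharp power bound.

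Fitting ellipsoids to random points was studied by \citet{SCPW}, and its threshold $p^2/4$ was recently established \citep{MW,CPTX,KS}. From this literature we take the least squares construction and one matrix estimate of \citet{BMMP}.

\subsection{Necessity of the Dimension Condition}

With a sample of order $p^2$, squared Mahalanobis radii can be estimated with bounded error. The following test uses them. Let $m=\min(\lfloor n/4\rfloor,p^2)$ and
\[
\hat\Sigma=\frac1{2m}\sum_{k=1}^m(X_{2k}-X_{2k-1})(X_{2k}-X_{2k-1})^T .
\]
For $b>0$, let $Y$ consist of the vectors
\begin{equation}\label{newY}
X_{2k-1}+X_{2k}\quad(k\le m),\qquad
\{1+b(X_i^T\hat\Sigma^{-1}X_i-p)\}X_i\quad(i>2m).
\end{equation}
The test $\varphi_n^{(b)}$ rejects when $\hat\Sigma$ is invertible and $Z(Y)>z_\alpha$. Consider the condition
\begin{itemize}
\item[(C3)] $\Sigma_0$ has bounded condition number, $R^2\le p$, and $E(p-R^2)^8=O(1)$.
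\end{itemize}
The requirements on $R$ in (C2) and (C3) hold for the uniform distribution in an ellipsoid, where $P(R\le r)=(r/\sqrt p)^p$. They also hold for every law with $p-1\le R^2\le p$, including laws with smooth densities.

\begin{thm}
Assume (C2), (C3) and $\liminf n/p^2>0$. For every sufficiently small constant $b>0$, the test $\varphi_n^{(b)}$ has asymptotic level $\alpha$ and
\[
\liminf_{n\to\infty}\beta_n(\varphi_n^{(b)})\ge\Phi\{-z_\alpha+(1+b)c\}.
\]
\end{thm}

If $n/p^2$ does not tend to zero, Theorem 3 applies along a subsequence. This gives the characterization.

\begin{cor}
Let $n^{1/4}\eta_n\to\infty$. The inverse norm sign test is asymptotically maximin for all $\Sigma_0$ and $R$ satisfying (C1) and (C2) if and only if $n=o(p^2)$.
\end{cor}

\section{Discussion}

The uniform optimality proposed by \citet{F15} thus holds in the maximin sense against all tests, throughout the range $n=o(p^2)$. This range includes every setting with $p\ge n$.

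Our criterion measures signals by their Euclidean norm, so other tests may still do better in particular directions, such as sparse ones. Other quadratic norms are covered by applying Theorems 1 and 2 to $BX_i$ for a nonrandom invertible $B$. With $B=\Sigma_0^{-1/2}$, condition (C1) is automatic. We do not claim that the rate $n^{-1/4}$ for $\eta_n$ is sharp. We also leave open the value of the maximin power when $n/p^2$ has a positive limit.

\section*{Appendix A: Auxiliary Results}

We write $a\lesssim b$ if $a\le Cb$ for a constant $C$ that does not depend on $n$. The following facts are known.
\begin{itemize}
\item[(F1)] For symmetric $B$ and $k\ge1$, $E|p\,u^TBu-\tr B|^k\le C_k\|B\|_F^k$. This follows from the Gaussian case by Jensen's inequality, since $p\,u^TBu=E(g^TBg\mid u)$ for $g\sim N(0,I)$ and $u=g/\|g\|$. The vector $\sqrt p\,u$ is isotropic with bounded sub-Gaussian norm.
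\item[(F2)] If $z_1,\dots,z_N\in\mathbb{R}^p$ are independent, centered and isotropic with bounded sub-Gaussian norms, then $\|N^{-1}\sum z_iz_i^T-I\|\lesssim\sqrt{p/N}+p/N$ with probability at least $1-2e^{-p}$ \citep[Theorem 4.6.1]{V}.
\item[(F3)] Under a density proportional to $e^{-\Lambda}$ on a convex set, with $\nabla^2\Lambda\succeq\sigma^{-2}I$, every 1-Lipschitz function $f$ satisfies $P(|f-Ef|>t)\le2e^{-t^2/(2\sigma^2)}$ \citep{BoL}.
\item[(F4)] Let $\Theta=((u_i^Tu_j)^2)_{i,j\le n}$. For a constant $c_0>0$, with probability at least $1-n^{-1}-2e^{-c_0n}$,
\[
\|\Theta-(1-p^{-1})I-p^{-1}\one\one^T\|\lesssim p^{-1}+\sqrt n/p+n/p^2
\]
\citep[Lemma 2.1]{BMMP}. Hence $P(\Theta\succeq I/2)\to1$ when $n=o(p^2)$.
\end{itemize}

\noindent{\bf Conditioning on the radii.} Put $J=\sum_ip/R_i^2$ and $w_i=p/(JR_i^2)$, so that $\sum w_i=1$. By (C2), $\var(J/J_n)=O(1/n)$ and $E\sum_ip^2R_i^{-4}=O(J_n^2/n)$. Therefore the event
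\begin{equation}\label{W}
|J/J_n-1|\le n^{-1/4},\qquad \|w\|^2\le L/n
\end{equation}
has probability at least $1-C/L-o(1)$. In the proofs of Theorems 1 and 2 we treat an arbitrary nonrandom sequence of radii satisfying (\ref{W}). The conclusions are then uniform over such radii, and we let $L\to\infty$ at the end. Multiplying the data by $\sqrt J$ makes $R_i^2=p/w_i$.

The next lemma adapts the martingale argument of \citet{CQ} to unequal weights.

\begin{lemma}
Let $Y_i=\mu_i+\xi_i$ be independent, where $\xi_i$ is centered with covariance $\Upsilon_i$. Put $\mu=\sum\mu_i$ and $\Upsilon=\sum\Upsilon_i$. Suppose that $v_i>0$, $\sum v_i=1$ and $\max v_i\to0$. Suppose also that a nonzero $B\succeq0$ satisfies $\|B\|=o(\|B\|_F)$, $\|B\|_F\lesssim\|\Upsilon\|_F$ and, for all $i$ and $a$,
\[
E(a^T\xi_i)^4\lesssim v_i^2(a^TBa)^2,\qquad \|\mu_i\|^2\lesssim v_i^2\|B\|_F .
\]
Then both
\[
\frac{\sum_{i\ne j}Y_i^TY_j-\|\mu\|^2}{\sqrt2\|\Upsilon\|_F}
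\qquad\text{and}\qquad
Z(Y)-\frac{\|\mu\|^2}{\sqrt2\|\Upsilon\|_F}
\]
converge in distribution to $N(0,1)$.
\end{lemma}

\noindent{\it Proof.} Rescale so that $\|B\|_F=1$. Then $\Upsilon_i\preceq Cv_iB$ and $\|\Upsilon\|_F\asymp1$. For $A\succeq0$, a spectral decomposition and Minkowski's inequality give $E(\xi_i^TA\xi_i)^2\lesssim v_i^2\tr^2(AB)$. Thus $E(\xi_i^T\xi_j)^4\lesssim v_i^2v_j^2$ for $i\ne j$.

Let $s_j=\sum_{i<j}\xi_i$. Since $E(a^Ts_j)^4\lesssim(a^TBa)^2$, the martingale differences $\xi_j^Ts_j$ satisfy $\sum_jE(\xi_j^Ts_j)^4\lesssim\sum v_j^2\to0$. Their conditional variances are $s_j^T\Upsilon_js_j$, with total mean $\sum_{i<j}\tr(\Upsilon_i\Upsilon_j)=\|\Upsilon\|_F^2/2+o(1)$. Moreover,
\[
\var(s_j^T\Upsilon_js_j)\le\sum_iE(\xi_i^T\Upsilon_j\xi_i)^2+2\sum_{i\ne k}\tr(\Upsilon_j\Upsilon_i\Upsilon_j\Upsilon_k)
\lesssim v_j^2\Big\{\sum_iv_i^2+\tr(B^4)\Big\}.
\]
So the sum of the conditional variances has standard deviation $o(1)$. The martingale central limit theorem \citep[Corollary 3.1]{HH} gives $\sum_{i\ne j}\xi_i^T\xi_j/(\sqrt2\|\Upsilon\|_F)\cd N(0,1)$. The remaining part of $\sum_{i\ne j}Y_i^TY_j-\|\mu\|^2$ is
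\[
2\sum_i\xi_i^T(\mu-\mu_i)-\sum_i\|\mu_i\|^2=O_p(\|B\|^{1/2})+o(1).
\]
This proves the first limit.

The sum $\sum_{i\ne j}(\xi_i^T\xi_j)^2$ has mean $\|\Upsilon\|_F^2+o(1)$. Only terms sharing an index are correlated, so its variance is at most $C\sum_{i,j,k}v_i^2v_jv_k\to0$. The arrays $(\mu_i^T\xi_j)$ and $(\mu_i^T\mu_j)$ have expected sums of squares $O(\sum v_i^2)$. Hence $\sum_{i\ne j}(Y_i^TY_j)^2/\|\Upsilon\|_F^2\cp1$, and the second limit follows because $\|\mu\|=O(1)$. \hfill$\Box$

\section*{Appendix B: Proofs of the Theorems}

\subsection*{B1: Proof of Theorem 1}

Fix radii satisfying (\ref{W}) and multiply the data by $\sqrt J$, which leaves $Z_n$ unchanged. The new location $\vartheta=\sqrt J\theta$ has $\|\vartheta\|^2=\sqrt2\Delta\|\Sigma\|_F\{1+o(1)\}$. The new observations are $(\zeta_i+h_i)/\sqrt{w_i}$, where $\zeta_i=\sqrt p\,\Sigma^{1/2}u_i$ and $h_i=\sqrt{w_i}\vartheta$.

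Put $t=\tr\Sigma$ and $q_i=\|\zeta_i\|^2/t$. Since $\|\Sigma\|_F/t\le\|\Sigma\|/\|\Sigma\|_F\to0$, (F1) gives $q_i\cp1$. By Jensen's inequality, $Eq_i^{-8}\le E(\sum a_jg_j^2)^{-8}$, where the $a_j$ are the eigenvalues of $\Sigma/t$ and $g\sim N(0,I)$. The right side is convex in $(a_j)$, and eventually $0\le a_j\le1/20$ with $\sum a_j=1$. Evaluating at the vertices of this polytope gives
\[
Eq_i^{-8}\le E(\chi^2_{20}/20)^{-8}<\infty .
\]

Define
\[
b_i(\zeta)=\frac{t\,1\{\|\zeta\|>2\|h_i\|\}}{\|\zeta+h_i\|^2},\qquad Y_i=\sqrt{w_i}\,b_i(\zeta_i)(\zeta_i+h_i).
\]
By Markov's inequality for $q_i^{-1}$, $\sum_iP(\|\zeta_i\|\le2\|h_i\|)\lesssim\|\vartheta\|^2/t\to0$. Thus $Z_n=Z(Y)$ with probability tending to one. Also $b_i(\zeta_i)\le4/q_i$ is bounded in $L^8$ and tends to one in probability, hence in $L^4$, uniformly in $i$.

Take $v_i=w_i$ and $B=\Sigma+(\max w_i)^{1/2}\vartheta\vartheta^T$. Then $\|B-\Sigma\|_F=o(\|\Sigma\|_F)$ and $h_ih_i^T\preceq o(1)B$. By the Cauchy--Schwarz inequality, uniformly in $i$ and $a$,
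\[
E(a^TY_i)^4\lesssim w_i^2(a^TBa)^2,\qquad E\{a^T(Y_i/\sqrt{w_i}-\zeta_i)\}^2=o(a^TBa).
\]
Hence $-\delta B\preceq\Upsilon-\Sigma\preceq\delta B$ for some $\delta\to0$. The product of $\delta B+(\Upsilon-\Sigma)$ and $\delta B-(\Upsilon-\Sigma)$ has nonnegative trace, so $\|\Upsilon-\Sigma\|_F\le\delta\|B\|_F$.

Finally, the symmetry of $\zeta_i$ gives
\[
E\{b_i(\zeta_i)\zeta_i\}=-2t^{-1}E\{b_i(\zeta_i)b_i(-\zeta_i)\zeta_i\zeta_i^T\}h_i .
\]
By H\"older's inequality its norm is $O(\|\Sigma\|\|h_i\|/t)=o(\|h_i\|)$. So $\|EY_i-w_i\vartheta\|=o(w_i\|\vartheta\|)$ uniformly in $i$, and Lemma 1 applies with drift $\Delta+o(1)$. \hfill$\Box$

\subsection*{B2: Proof of Theorem 2}

The assumptions allow us to choose $\tau=\tau_n>0$ with
\begin{equation}\label{tau}
n^{-1/2}\ll p\tau^2\ll\min(\eta_n^2,p/n).
\end{equation}
Then $(n+p)\tau^2\to0$ and $p\tau\to\infty$. Give the space of symmetric matrices the Frobenius inner product. Let $\Omega$ be independent of the $u_i$ and the $R_i$, with density proportional to $e^{-\Lambda}$ on $\cN=\{\Omega:\|\Omega-I\|\le1/2\}$, where
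\[
\Lambda(\Omega)=\frac n2\log\det\Omega+\frac{\|\Omega-\kappa I\|_F^2}{2\tau^2},\qquad\kappa=1+\frac{n\tau^2}2 .
\]
Write $S=\Omega^{-1}$. Lemma 2 describes this prior, Lemma 3 the resulting density of the sample, and Lemma 4 the power of tests under that density.

\begin{lemma}
Let $\rho_i=1-\kappa u_i^TSu_i+\frac12p\tau^2\sum_{j=1}^n(u_i^TSu_j)^2$. Then
\[
\|\Omega-I\|=O_p(\tau\sqrt p),\qquad\|\rho\|=O_p(\tau\sqrt n).
\]
\end{lemma}

\noindent{\it Proof.} The gradient $\nabla\Lambda=nS/2+(\Omega-\kappa I)/\tau^2$ vanishes at $I$. On $\cN$ the Hessian is at least $\tau^{-2}-2n\ge1/(2\tau^2)$ for large $n$. The field $(\Omega-I)e^{-\Lambda}$ has nonnegative outward flux through the boundary of $\cN$, so the divergence theorem gives
\begin{equation}\label{frob}
E\|\Omega-I\|_F^2\le2\tau^2E\langle\nabla\Lambda,\Omega-I\rangle\le p(p+1)\tau^2 .
\end{equation}
By orthogonal invariance, $|Ev^T(\Omega-I)v|=|E\tr(\Omega-I)|/p\le\tau\sqrt{p+1}$ for every unit vector $v$. Apply (F3) to $v^T\Omega v$ and take a union bound over a $1/4$-net of the sphere with at most $9^p$ points. This proves the first claim.

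Put $t_k=\tr(S^k)/p$ and
\[
\ell(\Omega)=1-\kappa t_1+\tfrac12p\tau^2t_1^2+\tfrac12(n+1)\tau^2t_2 .
\]
The vector field $\Omega\mapsto S$ has derivative $B\mapsto-SBS$, and hence divergence $-\{\tr^2(S)+\tr(S^2)\}/2$. Therefore
\[
\langle\nabla\Lambda,S\rangle-\dv S=p\ell/\tau^2 .
\]
Let $\psi=\min\{1,(2-4\|\Omega-I\|)_+\}$, which vanishes on the boundary of $\cN$. On $\cN$, both $\ell$ and $\psi$ are $O(1)$ and have $O(1)$ Lipschitz constants for the spectral norm, and $\|S\|\le2$. Integration by parts yields
\[
p\tau^{-2}E(\ell^2\psi)=E\langle S,\nabla(\ell\psi)\rangle=O(1).
\]
Since $P(\psi=1)\to1$, we get $\ell=O_p(\tau/\sqrt p)$. Next,
\begin{align*}
\rho_i-\ell={}&-\kappa(u_i^TSu_i-t_1)+\tfrac12p\tau^2\{(u_i^TSu_i)^2-t_1^2\}+\tfrac12(n-1)\tau^2(u_i^TS^2u_i-t_2)\\
&+\tfrac12\tau^2\sum_{j\ne i}\{p(u_i^TSu_j)^2-u_i^TS^2u_i\}-\tau^2t_2 .
\end{align*}
The first three terms have second moments $O(\tau^2)$, by (\ref{frob}) and (F1) applied to $S-I$ and $S^2-I$. Given $(\Omega,u_i)$, the summands over $j$ are independent and centered with bounded variances. So the second line has second moment $O(n\tau^4)=o(\tau^2)$. Thus $E\sum_i(\rho_i-\ell)^2\lesssim n\tau^2$, which proves the second claim. \hfill$\Box$

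\medskip
Now fix positive weights with $\sum w_i=1$ and $\|w\|^2\le L/n$. Put $R_i^2=p/w_i$ and $\eps_i=R_iS^{1/2}u_i$. For $x=(x_1,\dots,x_n)$ and $h\in\mathbb{R}^p$, write $x+h=(x_1+h,\dots,x_n+h)$. From here on $\nabla$ denotes differentiation in this common shift.

Define a linear map from symmetric matrices to $\mathbb{R}^n$ by
\[
A_xB=(x_i^TBx_i/R_i^2)_{i\le n},
\]
and let $K_x=A_xA_x^*$, where $A_x^*$ is the adjoint. On the open set $\cO$ where $K_x$ is invertible, let $M_x$ be the orthogonal projection of $\kappa I$ on $\{B:A_xB=\one\}$, and put
\[
Q(x)=\frac{\|M_x-\kappa I\|_F^2}{2\tau^2},\qquad V(x)=\frac12\log\det K_x+Q(x).
\]
Finally, let $y(x)=\sum w_ix_i$. We have $y(\eps)=\sqrt p\,S^{1/2}\sum\sqrt{w_i}u_i$, and $\|\sum\sqrt{w_i}u_i\|^2$ has mean one and variance at most $2/p$. Hence
\begin{equation}\label{ybd}
P\{\|y(\eps)\|\le2\sqrt p\}\to1 .
\end{equation}

\begin{lemma}
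{\rm(a)} On $\cO$, the marginal law of $\eps$ has a density $f$ proportional to $e^{-V}q$, where $0\le q\le1$, and $1-q(x)\lesssim\tau\sqrt p$ whenever $\|M_x-I\|\le1/4$.

{\rm(b)} There is a sequence $\delta_n\to0$ such that, with probability tending to one, every $x=\eps+h$ with $\|h\|\le5\sqrt p$ satisfies
\begin{equation}\label{good}
x\in\cO,\qquad\|M_x-I\|<\delta_n,\qquad\|\nabla^2V(x)-I\|<\delta_n .
\end{equation}
\end{lemma}

\noindent{\it Proof.} (a) Given $\Omega$, the direction $U_i=\eps_i/\|\eps_i\|$ has the angular Gaussian density $\det(\Omega)^{1/2}s_i^{-p/2}$, where $s_i=U_i^T\Omega U_i$. Also $\|\eps_i\|^2=R_i^2/s_i$. The $n$ determinants cancel the one in the prior. So the joint law of $(U,\Omega)$ is proportional to
\[
\prod_is_i^{-p/2}\,1_{\cN}(\Omega)\,\gamma(d\Omega)\prod_idU_i,
\]
where $\gamma$ is the law of $\kappa I+\tau W$ and $W$ is standard Gaussian in the space of symmetric matrices.

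Membership of $\cO$ means that the matrices $U_iU_i^T$ are linearly independent. In that case $s=(s_i)$ has a Gaussian density $g_U$ under $\gamma$. Thus $(U,s)$ has density proportional to $g_U(s)\,q\prod s_i^{-p/2}$, with $q=\gamma(\cN\mid s)$. The Lebesgue element $dx_i$ is proportional to $s_i^{-p/2-1}ds_i\,dU_i$. Therefore $f$ is proportional to $q\,g_U(s)\prod s_i$. Here $g_U(s)\prod s_i$ is the density at $\one$ of $A_x\Omega\sim N(\kappa A_xI,\tau^2K_x)$ under $\gamma$, which is a constant multiple of $e^{-V(x)}$.

Under $\gamma$ and given $A_x\Omega=\one$, the matrix $\Omega$ has the law of $M_x+\tau P_xW$, where $P_x$ projects on the kernel of $A_x$. If $\|M_x-I\|\le1/4$, the inequalities of Markov and Jensen give $1-q\le4\tau E\|P_xW\|\le4\tau E\|W\|\lesssim\tau\sqrt p$.

(b) In this part, the constants in $\lesssim$ may be random of order $O_p(1)$, but they do not depend on $h$.

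{\it Step 1: the map $A_x$.} Since $E\|\sum w_i(u_iu_i^T-I/p)\|_F^2\le\|w\|^2$ and $p^{-1}\ll n^{-1/2}$, we have $\|\sum w_iu_iu_i^T\|\lesssim n^{-1/2}$. From $x_i/R_i=S^{1/2}u_i+\sqrt{w_i/p}\,h$ we get $\|x_i\|/R_i\le7$ and, for all $a\in\mathbb{R}^p$,
\begin{equation}\label{lin}
\sum_i\frac{(a^Tx_i)^2}{R_i^4}=\frac1p\sum_iw_i\frac{(a^Tx_i)^2}{R_i^2}\lesssim\frac{\|a\|^2}{p\sqrt n}.
\end{equation}
The $i$th entry of $(A_x-A_\eps)B$ is $2h^TB\eps_i/R_i^2+w_ih^TBh/p$. By (\ref{lin}),
\begin{equation}\label{pert}
\|(A_x-A_\eps)B\|\lesssim n^{-1/4}\|B\|\le n^{-1/4}\|B\|_F .
\end{equation}
For $k\in\mathbb{R}^n$,
\[
\|A_\eps^*k\|_F=\Big\|S^{1/2}\sum_ik_iu_iu_i^TS^{1/2}\Big\|_F\ge\tfrac23(k^T\Theta k)^{1/2}.
\]
By (F4) and (\ref{pert}), with probability tending to one, all the points $x$ lie in $\cO$ and $\|K_x^{-1}\|\le9$.

{\it Step 2: the fit $M_x$.} We compare $M_x$ with
\[
N_x=\kappa I-\tfrac12p\tau^2A_x^*\one=\kappa I-\tfrac12\tau^2\sum_iw_ix_ix_i^T .
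\]
By definition, $\one-A_\eps N_\eps=\rho$. By (F2), $\|N_\eps-I\|\lesssim(n+p)\tau^2$. By (\ref{ybd}),
\[
\|N_x-N_\eps\|_F=\tfrac12\tau^2\|hy(\eps)^T+y(\eps)h^T+hh^T\|_F\lesssim p\tau^2 .
\]
Since $N_x-\kappa I$ lies in the range of $A_x^*$, the matrix $M_x$ is also the point of $\{A_xB=\one\}$ nearest to $N_x$. Lemma 2, the first inequality of (\ref{pert}), and (\ref{tau}) give
\begin{align*}
\|M_x-N_x\|_F&\le\|N_x-N_\eps\|_F+\|K_x^{-1/2}(\one-A_xN_\eps)\|\\
&\lesssim p\tau^2+\tau\sqrt n+n^{-1/4}\lesssim\tau\sqrt{n+p}.
\end{align*}
In particular, $\|M_x-I\|=o_p(1)$ uniformly in $h$.

Write $M_x=\kappa I-\frac12p\tau^2A_x^*k$. Step 1 and the last display imply $\|k-\one\|\lesssim\sqrt{n+p}/(p\tau)$. Put
\[
\nu=\sum_iw_ik_ix_i=y(x)+p\sum_i(k_i-1)x_i/R_i^2 .
\]
By the Cauchy--Schwarz inequality and (\ref{lin}),
\begin{equation}\label{kk}
(w^Tk-1)^2\lesssim\frac{n+p}{np^2\tau^2}\to0,\qquad
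\tau^2\|\nu\|^2\lesssim p\tau^2+\frac{n+p}{p\sqrt n}\to0 .
\end{equation}

{\it Step 3: the Hessian.} Drop the subscript $x$, and let primes denote derivatives along a common shift in a unit direction $v$. Then
\[
A'B=(2v^TBx_i/R_i^2)_{i\le n},\qquad A''B=2(v^TBv)w/p .
\]
The map $A'$ has squared Hilbert--Schmidt norm at most $4\sum\|x_i\|^2/R_i^4\lesssim1/p$. The map $A''$ has rank one and norm $2\|w\|/p$. Since $\|K^{-1/2}A\|=1$, every term of
\[
\tfrac12(\log\det K)''=\tr(K^{-1}A''A^*)+\tr(K^{-1}A'A'^*)-\tfrac12\|K^{-1/2}(A'A^*+AA'^*)K^{-1/2}\|_F^2
\]
is $O(1/p)$.

For the other part of $V$, use
\[
Q=\max_{\lambda\in\mathbb{R}^n}\{\lambda^T(\one-\kappa AI)-\tfrac12\tau^2\|A^*\lambda\|_F^2\}.
\]
The maximizer satisfies $M=\kappa I+\tau^2A^*\lambda$, so $\lambda=-pk/2$. The objective has Hessian $-\tau^2K$ in $\lambda$, and its mixed derivative at the maximizer is $-(A'M+\tau^2AA'^*\lambda)$. Differentiating the maximum twice gives
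\[
Q''=-\lambda^TA''M-\tau^2\|A'^*\lambda\|_F^2+\tau^{-2}\|K^{-1/2}(A'M+\tau^2AA'^*\lambda)\|^2 .
\]
Here $-\lambda^TA''M=(w^Tk)v^TMv$ and $A'^*\lambda=-(v\nu^T+\nu v^T)/2$. By (\ref{lin}), $\|A'M\|^2\lesssim1/(p\sqrt n)$. Therefore
\[
|Q''-(w^Tk)v^TMv|\lesssim\tau^2\|\nu\|^2+\frac1{p\tau^2\sqrt n}.
\]
By (\ref{tau}) and (\ref{kk}), $V''=1+o_p(1)$ uniformly in $h$ and $v$. \hfill$\Box$

\medskip
The next proof combines three classical devices: the integrated Bochner formula \citep{BGL}, the case of equality in the bound of \citet{Bh}, and the use of the Gaussian isoperimetric function along a semigroup \citep{BaL}. Put $\Psi_c(a)=\Phi\{\Phi^{-1}(a)+c\}$. For $c>0$ this function is continuous, increasing and concave on $[0,1]$.

\begin{lemma}
Let $\vartheta\sim N(0,\Gamma)$ be independent of $\eps$, with $\|\Gamma\|\to0$ and $\|\Gamma\|_F\to\sqrt2c$, where $c>0$. Every sequence of tests satisfies
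\[
E\varphi_n(\eps+\vartheta)\le\Psi_c\{E\varphi_n(\eps)\}+o(1).
\]
\end{lemma}

\noindent{\it Proof.} {\it Step 1: localization.} Use the linear coordinates $y=y(x)$ and $e=x-y$. A common shift changes only $y$. Let $\cG$ be the set of $e$ such that (\ref{good}) holds at $e+y$ for all $\|y\|\le3\sqrt p$. By (\ref{ybd}) and Lemma 3(b), with probability tending to one, $\eps$ has $e\in\cG$ and $\|y\|\le2\sqrt p$.

Fix a smooth $\chi_0:[0,\infty)\to[0,1]$ that equals one on $[0,2]$, is positive on $[0,3)$ and vanishes elsewhere. Put $\chi(y)=\chi_0(\|y\|/\sqrt p)$. Let $f_*$ be the probability density proportional to $1_{\cG}(e)\chi^8(y)\exp\{-V(e+y)\}$, with expectation $E_*$. By Lemma 3(a), uniformly in $x$,
\begin{equation}\label{fstar}
f_*=\{1+o(1)\}1_{\cG}\chi^8f .
\end{equation}
So the law of $\eps$ is within $o(1)$ of $f_*$ in total variation, and this persists after adding $\vartheta$. It suffices to prove the lemma under $f_*$.

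On the set where $f_*>0$, put $G=-\nabla\log f_*$ and $H=-\nabla^2\log f_*$. We have $\|H-I\|\le\delta_n+C/(p\chi^2)$, and $E_*\chi^{-8}=O(1)$ by (\ref{fstar}). Hence
\begin{equation}\label{H}
E_*\|H-I\|^2\to0 .
\end{equation}

{\it Step 2: the second order score.} Define
\[
\Xi=\tr(\Gamma\nabla^2f_*)/f_*=G^T\Gamma G-\tr(\Gamma H).
\]
We integrate by parts in $y$ with $e$ fixed, and then average over $e$. For fixed $e\in\cG$, the function $V$ is smooth on the closed ball $\|y\|\le3\sqrt p$. The integrands below contain at most four negative powers of $\chi$. The factor $\chi^8$ therefore makes them integrable and removes all boundary terms.

First, $E_*(GG^T)=E_*H$. For a unit vector $a$, the identity $E_*(a^TG)^4=3E_*\{(a^TG)^2a^THa\}$ and the Cauchy--Schwarz inequality, both applied given $e$, yield $E_*(a^TG)^4\le9E_*\|H\|^2$. Consequently,
\begin{equation}\label{G}
E_*\|\Gamma G\|^2=\|\Gamma\|_F^2+o(1),\qquad E_*\|\Gamma G\|^4=O(1).
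\end{equation}
Let $F=\Gamma G$, with Jacobian $DF=\Gamma H$, so that $\Xi=G^TF-\dv F$. Then
\begin{align*}
E_*\Xi^2&=E_*(F^T\nabla\Xi)=E_*\{F^THF+G^T(DF)F-F^T\nabla\dv F\},\\
E_*\{G^T(DF)F\}&=E_*\dv\{(DF)F\}=E_*[\tr\{(DF)^2\}+F^T\nabla\dv F].
\end{align*}
Together with (\ref{H}) and (\ref{G}), these identities give
\[
E_*\Xi^2=E_*(G^T\Gamma H\Gamma G)+E_*\tr(\Gamma H\Gamma H)\le2\|\Gamma\|_F^2+o(1).
\]

Now let $T(x)=\sum_{i\ne j}w_iw_jx_i^T\Gamma x_j$. Two integrations by parts give
\[
E_*(\Xi T)=E_*\tr(\Gamma\nabla^2T)=2(1-\|w\|^2)\|\Gamma\|_F^2 .
\]
Given $\Omega$, the vectors $w_i\Gamma^{1/2}\eps_i$ are independent and centered, with covariances $w_i\Gamma^{1/2}S\Gamma^{1/2}$. Thus $ET^2(\eps)\le2\|\Gamma\|_F^2E\|S\|^2$. Since $\|S\|\le2$ and $\|S-I\|\cp0$, (\ref{fstar}) gives $E_*T^2\le2\|\Gamma\|_F^2+o(1)$. The three estimates imply
\[
E_*(\Xi-T)^2\to0 .
\]
Apply Lemma 1 conditionally on $\Omega$, with $B=\Gamma$ and $v_i=w_i$. It shows that $T(\eps)\cd N(0,4c^2)$. Therefore $\Xi/2\cd N(0,c^2)$ under $f_*$. As $E_*\Xi^2$ is bounded, the quantile coupling provides $g\sim N(0,1)$ and $0<\epsilon_n\to0$ with $E_*|\Xi/2-cg|\le\epsilon_n$.

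{\it Step 3: the heat flow.} By approximation in $L^1$ under the two laws being compared, we may assume that $\varphi_n$ is smooth and compactly supported, with values in $[0,1]$. Put $\varphi_{n,t}(x)=E\varphi_n(x+\sqrt t\vartheta)$ and $a_n(t)=E_*\varphi_{n,t}$. The heat equation gives
\[
a_n'(t)=\tfrac12E_*\tr(\Gamma\nabla^2\varphi_{n,t})=\tfrac12E_*(\Xi\varphi_{n,t})\le cE_*(g\varphi_{n,t})+\epsilon_n .
\]
Among $[0,1]$-valued variables $\phi$ with mean $a$, the indicator of an upper tail of $g$ maximizes $E_*(g\phi)$. The maximum is $\iota(a)=\Phi'\{\Phi^{-1}(a)\}$. Thus $a_n'\le c\,\iota(a_n)+\epsilon_n$, and
\[
\int_{a_n(0)}^{a_n(1)}\frac{da}{c\,\iota(a)+\epsilon_n}\le1 .
\]
Take any subsequence along which $a_n(0)\to a_0$ and $a_n(1)\to a_1$. If $a_1>a_0$, Fatou's lemma gives $\Phi^{-1}(a_1)-\Phi^{-1}(a_0)\le c$. In either case $a_1\le\Psi_c(a_0)$, which proves the lemma. \hfill$\Box$

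\medskip
\noindent{\it Completion of the proof of Theorem 2.} Fix $c'\in(c,\bar c)$. Put $\Sigma=\Sigma_0^{1/2}S\Sigma_0^{1/2}$, and draw independently
\[
\theta\sim N\Big(0,\frac{\sqrt2c'\,\Sigma_0^2}{J_n\|\Sigma_0\|_F}\Big).
\]
A covariance proportional to $\Sigma_0^2$ is the usual least favorable choice in the Gaussian problem \citep{IS}. By (C1), $J_n\|\theta\|^2/(\sqrt2\|\Sigma_0\|_F)\cp c'$. By Lemma 2 and (\ref{tau}), $\|S-I\|=o_p(\eta_n)$. Hence $(\theta,\Sigma)\in\cA_n$ with prior probability tending to one.

Given radii satisfying (\ref{W}), the transformed sample $(\sqrt J\Sigma_0^{-1/2}X_i)_{i\le n}$ has the law of $\eps$ under the null mixture. Under the alternative mixture it has the law of $\eps+\vartheta$, with
\[
\Gamma=(J/J_n)\sqrt2c'\,\Sigma_0/\|\Sigma_0\|_F .
\]
Lemma 4 applies, with $c'$ in place of $c$, also to tests that depend on the radii. Let $\pi_0$ and $\pi_1$ be the rejection probabilities under the two mixtures, given the radii. Then $E\pi_0\le\alpha+o(1)$, and Jensen's inequality gives
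\[
\beta_n(\varphi_n)\le E\pi_1+o(1)\le E\Psi_{c'}(\pi_0)+C/L+o(1)\le\Psi_{c'}(\alpha)+C/L+o(1).
\]
Let $n\to\infty$, then $L\to\infty$, and then $c'\downarrow c$. \hfill$\Box$

\subsection*{B3: Proof of Theorem 3}

Take $0<b\le1$ and any sequence with $\Sigma\in\cS_n$ and $\Delta\le\bar c$. The constants below do not depend on $b$. The test is unchanged when the data are multiplied by a constant, so we may assume that the eigenvalues of $\Sigma$ are bounded away from zero and infinity.

We first note that $J_n/n\to1$. Indeed, $p/R^2\ge1$ tends to one in probability. For each $\epsilon>0$, (C2) and the Cauchy--Schwarz inequality give $E(p/R^2)\le1+\epsilon+o\{E(p/R^2)\}$. Thus $h=\Sigma^{-1/2}\theta$ satisfies $\|h\|^2\lesssim\sqrt p/n\to0$.

Put $z_i=R_iu_i$, $d_k=z_{2k}-z_{2k-1}$ and
\[
\hat S=\Sigma^{-1/2}\hat\Sigma\Sigma^{-1/2}=\frac1{2m}\sum_{k\le m}d_kd_k^T,\qquad D=\hat S^{-1}-I .
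\]
We have $m\asymp p^2$ and $E\hat S=\{1+O(1/p)\}I$. By (F2), $\|\hat S-I\|\lesssim p^{-1/2}$ with probability tending to one. Also $\tr\hat S-p$ has mean $O(1)$ and variance $O(p/m)=o(1)$, and $D=-(\hat S-I)+(\hat S-I)^2\hat S^{-1}$. These facts, and union bounds using eighth moments, show that with probability tending to one,
\begin{equation}\label{ev}
\|D\|\lesssim p^{-1/2},\quad|\tr D|\lesssim1,\quad
\max_{i\le2m}(p-R_i^2)\le p^{1/3},\quad
\max_{k\le m}\big|\|d_k\|^2-2p\big|\le p^{4/5}.
\end{equation}
Let $\cF$ be generated by the $d_k$ and the unordered pairs $\{R_{2k-1},R_{2k}\}$, $k\le m$. We condition on $\cF$ and assume (\ref{ev}). The vectors in (\ref{newY}) are then independent.

Consider first $s_k=z_{2k-1}+z_{2k}$. Its conditional law is symmetric, because the map $(z_{2k-1},z_{2k})\mapsto(-z_{2k},-z_{2k-1})$ preserves the joint law and the conditioning variables. It is also invariant under orthogonal maps fixing $d_k$. Moreover,
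\[
|s_k^Td_k|=|R_{2k}^2-R_{2k-1}^2|,\qquad\|s_k\|^2=2R_{2k}^2+2R_{2k-1}^2-\|d_k\|^2 .
\]
So $s_k$ has a component of length $o(1)$ along $d_k$, and its other component is uniform on a sphere of radius $\sqrt{2p}\{1+o(1)\}$ in $d_k^\perp$. Its covariance is $2I$ up to $o(\sqrt p)$ in Frobenius norm, and its unit projections have bounded fourth moments. The corresponding vector in (\ref{newY}) is $2\theta+\Sigma^{1/2}s_k$.

Next take $i>2m$, drop the index, and put $g=R^2-p+z^TDz$. This is an even function of $z$, and $E(g^8\mid\cF)\lesssim1$ by (C3), (F1) and (\ref{ev}). Write $\bar g=E(g\mid\cF)$. The corresponding vector $Y_i$ in (\ref{newY}) satisfies
\[
\Sigma^{-1/2}Y_i=\{1+bg+2bh^T(I+D)z+bh^T(I+D)h\}(z+h).
\]
Its unit projections have bounded fourth moments, and differ from those of $(1+bg)z$ by $o(1)$ in $L^2$. Terms odd in $z$ have mean zero, so its mean is $(1+b\bar g+2b)h+o(\|h\|)$. For the covariance, $E(zz^T)=\{1+o(1)\}I$ and $0\preceq E(g^2zz^T\mid\cF)\preceq CI$, while in spectral norm
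\[
E(gzz^T\mid\cF)=\frac{E\{R^2(R^2-p)\}}pI+\frac{E(R^4)}{p(p+2)}\{(\tr D)I+2D\}=\bar gI+o(1).
\]

Let $\omega=(n-2m)/n\ge1/2$. Summing over all the vectors in (\ref{newY}), their total conditional mean and covariance satisfy
\[
\mu=n(1+b\omega\bar g+2b\omega)\theta+o(n\|\theta\|),\qquad
\Big|\frac{\|\Upsilon\|_F}{n\|\Sigma\|_F}-(1+2b\omega\bar g)\Big|\le Cb^2+o(1)
\]
for small $b$. Lemma 1 applies with $B=nI$, with $v_i=2/n$ for the pairs and $v_i=1/n$ for the other vectors. For $\theta=0$ the drift is zero, so the rejection probability tends to $\alpha$. In general the drift is at least
\[
\frac{1+2b\omega\bar g+4b\omega}{1+2b\omega\bar g+Cb^2}\,\Delta-o(1)\ge(1+b)\Delta-o(1)
\]
for all sufficiently small $b$, because $|\bar g|\le C$ and $4\omega\ge2$. These bounds are uniform on the event (\ref{ev}). Averaging over $\cF$ completes the proof. \hfill$\Box$

\begin{thebibliography}{99}\small

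\bibitem[Bai and Saranadasa(1996)]{BS}
Bai, Z. and Saranadasa, H. (1996). Effect of high dimension: by an example of a two sample problem. {\it Statistica Sinica} 6, 311--329.

\bibitem[Bakry et al.(2014)]{BGL}
Bakry, D., Gentil, I. and Ledoux, M. (2014). {\it Analysis and Geometry of Markov Diffusion Operators}. Springer.

\bibitem[Bakry and Ledoux(1996)]{BaL}
Bakry, D. and Ledoux, M. (1996). L\'evy--Gromov's isoperimetric inequality for an infinite dimensional diffusion generator. {\it Invent. Math.} 123, 259--281.

\bibitem[Bandeira et al.(2024)]{BMMP}
Bandeira, A. S., Maillard, A., Mendelson, S. and Paquette, E. (2024). Fitting an ellipsoid to a quadratic number of random points. {\it ALEA} 21. arXiv:2307.01181.

\bibitem[Bhattacharyya(1946)]{Bh}
Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. {\it Sankhy\=a} 8, 1--14.

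\bibitem[Blanchard and Fermanian(2021)]{BF}
Blanchard, G. and Fermanian, J.-B. (2021). Nonasymptotic one- and two-sample tests in high dimension with unknown covariance structure. arXiv:2109.01730.

\bibitem[Bobkov and Ledoux(2000)]{BoL}
Bobkov, S. G. and Ledoux, M. (2000). From Brunn--Minkowski to Brascamp--Lieb and to logarithmic Sobolev inequalities. {\it Geom. Funct. Anal.} 10, 1028--1052.

\bibitem[Chen and Qin(2010)]{CQ}
Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing. {\it Ann. Statist.} 38, 808--835.

\bibitem[Cutting et al.(2017)]{CPV}
Cutting, C., Paindaveine, D. and Verdebout, T. (2017). Testing uniformity on high-dimensional spheres against monotone rotationally symmetric alternatives. {\it Ann. Statist.} 45, 1024--1058.

\bibitem[de la Cerda et al.(2026)]{CPTX}
de la Cerda, S., Potechin, A., Tulsiani, M. and Xu, J. (2026). Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.

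\bibitem[Feng(2015)]{F15}
Feng, L. (2015). Optimal sign test for high dimensional location parameters. arXiv preprint, June 2015.

\bibitem[Feng(2026)]{F26}
Feng, L. (2026). High-dimensional data analysis for elliptically symmetric distributions. arXiv:2604.13944.

\bibitem[Feng et al.(2021)]{FLM}
Feng, L., Liu, B. and Ma, Y. (2021). An inverse norm sign test of location parameter for high-dimensional data. {\it J. Bus. Econom. Statist.} 39, 807--815.

\bibitem[Hall and Heyde(1980)]{HH}
Hall, P. and Heyde, C. C. (1980). {\it Martingale Limit Theory and Its Application}. Academic Press.

\bibitem[Hallin and Paindaveine(2002)]{HP}
Hallin, M. and Paindaveine, D. (2002). Optimal tests for multivariate location based on interdirections and pseudo-Mahalanobis ranks. {\it Ann. Statist.} 30, 1103--1133.

\bibitem[Huang et al.(2023)]{HLZF}
Huang, X., Liu, B., Zhou, Q. and Feng, L. (2023). A high-dimensional inverse norm sign test for two-sample location problems. {\it Canad. J. Statist.} 51.

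\bibitem[Ingster and Suslina(2003)]{IS}
Ingster, Yu. I. and Suslina, I. A. (2003). {\it Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.

\bibitem[Koehler and Sohn(2026)]{KS}
Koehler, F. and Sohn, Y. (2026). Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.

\bibitem[Misiakiewicz and Wen(2026)]{MW}
Misiakiewicz, T. and Wen, G. G. (2026). The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.

\bibitem[Saunderson et al.(2012)]{SCPW}
Saunderson, J., Chandrasekaran, V., Parrilo, P. A. and Willsky, A. S. (2012). Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting. {\it SIAM J. Matrix Anal. Appl.} 33, 1395--1416.

\bibitem[Vershynin(2018)]{V}
Vershynin, R. (2018). {\it High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wang et al.(2015)]{WPL}
Wang, L., Peng, B. and Li, R. (2015). A high-dimensional nonparametric multivariate test for mean vector. {\it J. Amer. Statist. Assoc.} 110, 1658--1669.

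\bibitem[Yan et al.(2025)]{YZF}
Yan, G., Zhao, P. and Feng, L. (2025). Inverse norm weighted maxsum test for high dimensional location parameters. arXiv:2501.14168.

\bibitem[Zhao and Feng(2026)]{ZF}
Zhao, P. and Feng, L. (2026). Note on high dimensional spatial-sign test for one sample problem. arXiv:2601.08736.

\bibitem[Zhao et al.(2026)]{ZFW}
Zhao, P., Feng, L. and Wang, X. (2026). Cauchy-combined Hettmansperger--Randles location tests in high dimensions. arXiv:2610.04251.

\end{thebibliography}
\end{document}
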